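# The Possible Regions of Hypercontractivity and Its Reverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward and reverse hypercontractivity regions of $m$ random variables consist of the exponents for which the expectation of a product of functions is bounded above, respectively below, by the product of their norms. We determine, for every $m$, exactly which pairs of sets arise in this way when the alphabets are unrestricted. Negative exponents and partial independence are allowed. The answer is a list of five closure properties, and every pair of closed sets that has them and contains the unit vectors is realized on countable alphabets with arbitrarily small entropy. Consequently, an implication between such inequalities holds for all sources, or just for all finite-alphabet sources, if and only if it follows from these conditions. Applications include a converse of the Riesz-Thorin theorem for hypercontractivity, the tightness of an inner bound of Wang and Gohari for every independence structure, and an explicit list of the regions of two random variables.

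## I. Introduction

Hölder's inequality and its reverse can be improved when the underlying random variables are not too dependent. The model is the following extension of the theorems of Nelson [3] and Borell [4].

**Theorem 1** (Chen, Dafnis and Paouris [2]). *Let $(X_1,\dots,X_m)$ be centered Gaussian with unit variances and covariance matrix $\mathbf\Sigma$, and let $\mathbf P=\mathrm{diag}(p_1,\dots,p_m)$. If $\mathbf P-\mathbf\Sigma$ is positive semidefinite, then*
$$\mathbb E\prod_{j=1}^m f_j(X_j)\le\prod_{j=1}^m\|f_j(X_j)\|_{p_j}\tag{1}$$
*for all positive measurable $f_j$. If $\mathbf\Sigma-\mathbf P$ is positive semidefinite, then*
$$\mathbb E\prod_{j=1}^m f_j(X_j)\ge\prod_{j=1}^m\|f_j(X_j)\|_{p_j}.\tag{2}$$

For an arbitrary joint distribution, or *source*, the vectors $c=(1/p_j)_j$ for which (1) and (2) hold form its forward and reverse hypercontractivity regions. They have been used to prove impossibility results since the work of Ahlswede and Gács [5]; see for example [10], [11]. Entropic descriptions were found in [6]–[9]. Liu, Courtade, Cuff and Verdú [1] showed that (1) and (2), with any signs of the exponents, are instances of a single forward-reverse Brascamp-Lieb inequality.

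The following is known about the shape of the regions of a general source.

- The forward region is convex. This is a case of the Riesz-Thorin theorem, and has a one-line entropic proof [1, Section V].
- For $m=2$ and finite alphabets, the limiting slopes of the regions are strong data processing constants, and the maximal correlation gives an outer bound [5], [10]. For the implication from hypercontractivity to entropy contraction, see also [13].
- The forward region is the whole unit cube exactly when the variables are independent [12]. Wang and Gohari [14] showed that it contains the convex hull of the incidence vectors of the independent subfamilies, and that this bound is tight for $k$-wise independence.

It is natural to ask for the complete list of such constraints. Which convex sets are forward regions? What replaces convexity for the reverse region? Since both inequalities belong to one family, what does each region say about the other? The closest precedent that we know is the study of the sets of exponents on which a linear operator can be *bounded* [15]. Here the constant must be exactly one, which leads to different conditions.

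In this paper we answer these questions for every $m$, with unrestricted alphabets. Section II states the characterization, and Section III proves that its conditions are necessary. The main work is sufficiency. Section IV shows that, for a source in which all symbols but one are rare, strict inequalities between exponential rates imply (1) and (2) with no loss in the constant. Section V constructs such a source which violates one prescribed inequality and satisfies all the required ones. Section VI discusses consequences, including the characterization of each region separately.

## II. Characterization of the Forward and Reverse Regions

**Notation.** Let $[m]=\{1,\dots,m\}$. For $x\in\mathbb R^m$ put $|x|=\sum_j|x_j|$, and let $x_S$ be the restriction of $x$ to $S\subseteq[m]$. Vectors indexed by a subset are padded with zeros when needed, and inequalities between vectors are coordinatewise. The incidence vector of $S$ is $1_S$, and $e_j=1_{\{j\}}$. The tangent cone $\mathcal T(C,x)$ of a set $C$ at $x\in C$ consists of the limits of $s_n(x^n-x)$, where $s_n>0$ and $C\ni x^n\to x$.

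Put $\mathbb D=(-\infty,0]\cup[1,\infty)$. On $\mathbb D$ we write $c'\preceq c$ if $1/c'\le1/c$, where $1/0:=-\infty$. Thus $0\preceq-1\preceq-2\preceq2\preceq1$. On $\mathbb D^m$ the order is coordinatewise.

Let $(X_1,\dots,X_m)\sim Q$. A *density* is a measurable function $g_j$, bounded away from $0$ and $\infty$, with $\mathbb Eg_j(X_j)=1$. Define
$$Z(c;g)=\mathbb E\prod_{j=1}^m g_j(X_j)^{c_j},$$
$$\mathcal F(Q)=\{c\in[0,1]^m: Z(c;g)\le1\text{ for all densities }g_1,\dots,g_m\},$$
$$\mathcal R(Q)=\{c\in\mathbb D^m: Z(c;g)\ge1\text{ for all densities }g_1,\dots,g_m\}.$$
By homogeneity, these are the regions for (1) and (2) with $p_j=1/c_j$, tested on functions bounded away from $0$ and $\infty$. When $c_j=0$, the norm is the essential supremum in (1) and the essential infimum in (2).

**Definition 1.** A pair of closed sets $K\subseteq[0,1]^m$, $R\subseteq\mathbb D^m$ with $e_1,\dots,e_m\in K$ is *admissible* if the following hold.

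- **(L1) Monotonicity.** If $0\le k'\le k\in K$, then $k'\in K$. If $c'\preceq c\in R$, then $c'\in R$.
- **(L2) Interpolation.** $K$ is convex. If $c,c'\in R$ differ only in coordinates where both are at least $1$, then the segment between them lies in $R$.
- **(L3) Extrapolation.** If $c\in R$, $k\in K$ and $t\ge0$, then $c+t(c-k)\in R$.
- **(L4) Linearization.** If $1_S\in R$, then $1_S+\operatorname{conv}\mathcal T(R,1_S)\subseteq R$.
- **(L5) Independence.** For $j\notin S$, the statements $1_S+e_j\in K$, $1_S+e_j\in R$ and $1_S-e_j\in R$ are equivalent.

**Theorem 2.** *Fix $m\ge1$, $K\subseteq[0,1]^m$ and $R\subseteq\mathbb D^m$. The following statements are equivalent:*

1. *$(K,R)=(\mathcal F(Q),\mathcal R(Q))$ for some source $Q$ on arbitrary measurable alphabets.*
2. *$(K,R)$ is admissible.*
3. *For every $\epsilon>0$, statement 1) holds with a source on countable alphabets whose entropy is at most $\epsilon$.*

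The implication 3)⇒1) is trivial. The implication 2)⇒3) rests on the following separation theorem.

**Theorem 3.** *Let $(K,R)$ be admissible, and let $z\in[0,1]^m\setminus K$ (the forward case) or $z\in\mathbb D^m\setminus R$ (the reverse case). There are a neighborhood $U$ of $z$ and fully supported sources $Q_N$ on fixed finite alphabets, converging to a point mass, such that for all large $N$:*

- *$K\subseteq\mathcal F(Q_N)$ and $R\subseteq\mathcal R(Q_N)$;*
- *$U$ is disjoint from $\mathcal F(Q_N)$ in the forward case, and from $\mathcal R(Q_N)$ in the reverse case.*

*Remark 1.* Property (L4) does not follow from the others. Let $m=3$, $K=\operatorname{conv}\{0,e_1,e_2,e_3\}$ and $\beta(y,y')=\frac12(y+y'+\min\{y,y'\})$. Let $R$ consist of $(-\infty,0]^3$ and all permutations of the points $(1+u,-y,-y')$ with $y,y'\ge0$ and $u\ge\beta(y,y')$. The function $\beta$ is homogeneous, positive away from the origin, and nondecreasing and $1$-Lipschitz in each variable, so the other four properties hold. But (L4) would require $(2,-1,-1)\in R$.

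## III. Monotonicity, Convexity and Tensorization

### A. Necessity

*Proof of 1)⇒2) in Theorem 2.* For fixed $g$, the function $Z(\cdot\,;g)$ is smooth and convex on $\mathbb R^m$, and $Z(e_j;g)=1$. Hence the regions are closed, and $K$ is convex and contains each $e_j$. Property (L1) is the monotonicity of $\|f\|_p$ in $p$. The second part of (L2) holds because $c\mapsto\log\|f\|_{1/c}$ is convex on $(0,\infty)$.

For (L3), note that $c+t(c-k)\in\mathbb D^m$ and, by convexity,
$$Z(c+t(c-k);g)\ge(1+t)Z(c;g)-tZ(k;g)\ge1.$$

For (L5), we show that each statement is equivalent to the mutual independence of the $X_i$, $i\in S\cup\{j\}$. Independence implies all three, the last by (L1). Suppose $1_T\in K\cup R$. Take $g_i=1+\theta_i\phi_i$, with $\mathbb E\phi_i=0$, $|\phi_i|\le\frac12$ and $\theta_i=\pm1$. Then $Z(1_T;g)-1$ is a multilinear polynomial in $\theta$ which has mean zero and does not change sign. All its coefficients therefore vanish, so the $X_i$, $i\in T$, are independent.

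If $1_S-e_j\in R$, then $1_S\in R$, so the $X_i$, $i\in S$, are independent. With $g_j=1+\theta\phi_j$, the function $\theta\mapsto Z(1_S-e_j;g)$ is minimized at $\theta=0$. Thus $\mathbb E[\phi_j\prod_{i\in S}g_i]=0$, and $X_j$ is independent of $X_S$.

For (L4), independence gives $Z(1_S;g)=1$. Every $v\in\mathcal T(R,1_S)$ therefore satisfies $v\cdot\nabla Z(1_S;g)\ge0$, $v_S\ge0$ and $v_{[m]\setminus S}\le0$. These conditions pass to the convex hull. By convexity of $Z$, they imply $1_S+v\in R$. ∎

### B. Tensorization

The following fact is standard for finite products; see [1], [10].

**Proposition 4.** *For countably many sources, $\mathcal F(\bigotimes_nQ^{(n)})=\bigcap_n\mathcal F(Q^{(n)})$, and likewise for $\mathcal R$.*

*Proof.* Densities depending on one factor give "$\subseteq$". For two factors, put $\bar g_j(x')=\mathbb Eg_j(X_j^{(1)},x')$. Apply the inequality for the first source to $g_j(\cdot,x')/\bar g_j(x')$, and then the inequality for the second source to $\bar g_j$. For infinitely many factors, condition each $g_j$ on its first $n$ coordinates and use martingale and bounded convergence. ∎

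*Proof of 2)⇒3) in Theorem 2, given Theorem 3.* Countably many of the neighborhoods from the forward case cover $[0,1]^m\setminus K$, and countably many from the reverse case cover $\mathbb D^m\setminus R$. Enumerate them. For the $n$-th, choose $N$ so large that Theorem 3 applies, $Q_N$ has entropy at most $2^{-n}\epsilon$, and $Q_N$ has an atom of mass at least $1-2^{-n}$. By Proposition 4, the product of these sources has regions $(K,R)$. By the Borel-Cantelli lemma it is carried by a countable set, and its entropy is at most $\epsilon$. ∎

## IV. Sources with Rare Symbols

We label each symbol by the exponential rate of its probability. Comparing rates would ordinarily give (1) or (2) only up to a factor $e^{o(N)}$. The next lemma removes this factor. It is in the spirit of the classical tightening of a defective inequality by a spectral gap [16], with (3) playing the role of the gap.

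We write $x'\sqsupseteq x$ if $x'_j=x_j$ for every $j\in\operatorname{supp}x$.

**Lemma 5.** *Let $A$ be finite, and let $\mathcal X_j\subset[0,\infty)$, $j\in A$, be finite sets containing $0$. Let $X=(X_j)_{j\in A}$ have a law depending on $N$, with*
$$\mathbb P[X_j=\xi]=e^{-N\xi}\quad(\xi\in\mathcal X_j\setminus\{0\}),\qquad \mathbb P[X=x]=e^{-N\omega(x)+o(N)},$$
*where $\omega$ is finite. Assume that*
$$x_i+x_j<2\omega(x)\quad\text{whenever }i\ne j\text{ and }x_i,x_j>0.\tag{3}$$

**(a)** *If $c\in(0,1)^A$ and $c\cdot x<\omega(x)$ for all $x\neq0$, then $c$ is in the forward region for all large $N$.*

**(b)** *Let $c\in(\mathbb R\setminus[0,1])^A$ and $A^+=\{j:c_j>1\}$. Then $c$ is in the reverse region for all large $N$, provided that:*

- *(b1) every nonzero $x_{A^+}$ extends to some $x$ with $\omega(x)<c\cdot x$;*
- *(b2) for $i\in A^+$, $\xi\in\mathcal X_i$ and $0<t<\xi$, there is $x$ with $x_i=\xi$, with $x_j<t$ for $j\in A^+\setminus\{i\}$, and with $\omega(x)-t<\sum_jc_j(x_j-t)_+$.*

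*Proof.* Suppose that densities $g_j$, depending on $N$, violate the inequality for infinitely many $N$. Put $h_j=\mathbb E(\sqrt{g_j}-1)^2$ and $h=\max_jh_j\in(0,2]$. Along a subsequence,
$$-\tfrac1N\log h\to t\in[0,\infty],\qquad\tfrac1N\log g_j(\xi)\to r_j(\xi)\in[-\infty,\infty].$$
Since $\mathbb P[X_j=0]\to1$, for large $N$ and every $\xi$,
$$(\sqrt{g_j(\xi)}-1)^2\le2he^{N\xi}.\tag{4}$$
Hence $r_j(\xi)\le(\xi-t)_+$, and $g_j(\xi)\to1$ if $\xi<t$. Below, $\kappa\in(0,1]$ and $C$ denote constants independent of $N$. By comparing the two sides at $0$, $1$ and $\infty$, we have
$$\pm\big(s^{c_j}-1-c_j(s-1)\big)\ge\kappa(\sqrt s-1)^2,\qquad s>0,\tag{5}$$
with the minus sign in (a) and the plus sign in (b).

Expanding arbitrary functions $f_j$ in the indicators of the nonzero symbols gives
$$\mathbb E\prod_jf_j-\prod_j\mathbb Ef_j=\sum_{x}\Big(\mathbb P[X\sqsupseteq x]-e^{-N|x|}\Big)\prod_{j:x_j>0}\big(f_j(x_j)-f_j(0)\big)\prod_{j:x_j=0}f_j(0),\tag{6}$$
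where only $x$ with at least two nonzero coordinates contribute. The first factor has absolute value at most $e^{-N\bar\omega(x)+o(N)}$, where
$$\bar\omega(x)=\min\Big\{|x|,\ \min_{x'\sqsupseteq x}\omega(x')\Big\}.$$
Note that $\bar\omega(x)\ge\max_jx_j$ and that $\bar\omega$ satisfies (3). Consequently, a term of (6) is $o(h)$ whenever, for all $j$,
$$|f_j(0)|\le e^{o(N)},\qquad|f_j(x_j)-f_j(0)|\le e^{o(N)}\min\big\{1,\sqrt{he^{Nx_j}}\big\}.\tag{7}$$
Indeed, use the square root for two coordinates of $\operatorname{supp}x$ and the bound $1$ for the others.

**(a)** Take $f_j=g_j^{c_j}$. By (5), $\prod_j\mathbb Ef_j\le1-\kappa h$. By (4), $f_j(0)\le C$ and
$$|f_j(x_j)-f_j(0)|\le C\psi_j(he^{Nx_j}),$$
where $\psi_j(s)=\sqrt s$ for $s\le1$ and $\psi_j(s)=s^{c_j}$ for $s\ge1$. If $t\ge\bar\omega(x)$, then (7) holds. If $t<\bar\omega(x)$, the term indexed by $x$, divided by $h$, has exponential rate at most
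$$t-\bar\omega(x)+\sum_jc_j(x_j-t)_+\le\Big(1-\frac t{\bar\omega(x)}\Big)\big(c\cdot x-\bar\omega(x)\big)<0.$$
Thus $Z(c;g)\le1-\kappa h+o(h)<1$, a contradiction.

**(b)** We distinguish two cases.

*Case 1: $r_i(\xi)=\xi-t$ for some $i\in A^+$ and $\xi>t$.* If $t>0$, take $x$ from (b2). If $t=0$, put $x_i=\xi$ and choose $x_j$ with $r_j(x_j)=x_j$ for the other $j\in A^+$, which is possible because $\mathbb Eg_j=1$; then extend by (b1). In both situations $r_j(x_j)=(x_j-t)_+$ on $A^+$. So $G:=\prod_jg_j(x_j)^{c_j}$ has exponential rate at least
$$\sum_jc_j(x_j-t)_+>\omega(x)-t>0.$$
Therefore $\mathbb P[X=x](G-2)/h\to\infty$.

For large $C$, the function
$$L(s)=1+\sum_jc_j(s_j-1)-C\sum_j(\sqrt{s_j}-1)^2$$
satisfies $L(s)\le2$ and $L(s)\le\prod_js_j^{c_j}$ on $(0,\infty)^A$. The second bound follows from Taylor's theorem when $\max_j|\sqrt{s_j}-1|\le\frac12$, and elsewhere $L\le0$. Hence
$$Z(c;g)\ge\mathbb EL(g)+\mathbb P[X=x](G-2)\ge1-C|A|h+\mathbb P[X=x](G-2)>1,$$
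a contradiction.

*Case 2: otherwise.* Now $\mathbb P[X_i=\xi](1+g_i(\xi))=o(h)$ for all $i\in A^+$ and $\xi>t$. Put
$$f_j=g_j^{c_j}\mathbf 1\{X_j\le t\}\quad(j\in A^+),\qquad f_j=\min\{g_j^{c_j},\,2-c_j\}\quad(j\notin A^+).$$
The second truncation preserves (5): where it is active, $s<1$ and the left side becomes $1-c_js\ge1$. The first truncation costs $o(h)$ when (5) is integrated. Thus $\mathbb Ef_j\ge1+\kappa h_j-o(h)$ for every $j$.

All the $f_j$ are at most $e^{o(N)}$. If $he^{N\xi}\le\frac18$ and $N$ is large, then $\xi\le t$, and (4) gives $|f_j(\xi)-1|\le C\sqrt{he^{N\xi}}$. So (7) holds for every $x$, and
$$Z(c;g)\ge\mathbb E\prod_jf_j\ge1+\kappa h-o(h)>1,$$
again a contradiction. ∎

## V. Construction of a Separating Source

In this section we prove Theorem 3. Fix $(K,R)$ and $z$, and put
$$\Delta=\{S\subseteq[m]:1_S\in K\}=\{S\subseteq[m]:1_S\in R\}.$$
This family is closed under taking subsets and contains the singletons. Each of its members must index an exactly independent subfamily of the source.

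### A. Two Geometric Lemmas

**Lemma 6.** *There is $\rho\in(0,\frac12]$ such that for all $T\notin\Delta$, $j\in T$ and $c\in K\cup R$,*
$$\rho\min\{1,|c_j|\}\le\sum_{i\in T\setminus\{j\}}|1-c_i|.$$

*Proof.* Otherwise there are fixed $T$ and $j$, and a sequence $c^n$ violating the bound with $\rho=1/n$. We may assume that it lies entirely in $R$ or entirely in $K$. Put $S=T\setminus\{j\}$ and $y_n=\min\{1,|c_j^n|\}/\sqrt n$. Then $y_n\to0$ and $|c^n_S-1_S|=o(y_n)$.

If $c^n\in R$, then $c_S^n-y_ne_j\in R$ by (L1), so $1_S\in R$ and $-e_j\in\mathcal T(R,1_S)$. If $c^n\in K$, then $k^n=c_S^n+y_ne_j\in K$, so $S\in\Delta$. By (L3), $1_S+(1_S-k^n)\in R$, and the same conclusion follows. Now (L4) gives $1_S-e_j\in R$, and (L5) gives $T\in\Delta$, a contradiction. ∎

Let $I=[m]$ in the forward case and $I=\{i:z_i\ge1\}$ in the reverse case, and let $J=[m]\setminus I$. Applying (L3) to $c=0$ shows that $(-\infty,0]^m\subseteq R$, so $I\ne\emptyset$. Put $R_I=\{c\in R:c_I\ge1\}$. The next lemma is proved in the Appendix.

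**Lemma 7.** *There are $\alpha\in(0,\infty)^I$, $\mu\in(0,1)$, $\delta>0$ and a continuous convex function $W:[0,\infty)^J\to[0,\infty)$ with the following properties, where $\Gamma(c):=c\cdot\alpha-|\alpha|$.*

- **(S1)** *$k\cdot(\alpha+a)\le W(a)$ and $W(a+u)\le W(a)+|u|$ for all $k\in K$ and $a,u\in[0,\infty)^J$.*
- **(S2)** *For each $c\in R_I$ there is $a\in[0,W(0)]^J$, vanishing wherever $c_j\ge1$, with $W(a)+\mu\Gamma(c)\le c\cdot(\alpha+a)$.*
- **(S3)** *If $I\notin\Delta$, then $\Gamma\ge\delta$ on $R_I$. If $I\in\Delta$, there is $b\in[0,W(0)]^J$ such that $W(b)\le|\alpha|$,*
$$k\cdot b\le(1-\mu)(|\alpha|-k\cdot\alpha)\quad\text{for all }k\in K,\tag{8}$$
*and every $c\in R_I$ with $\Gamma(c)<\delta$ satisfies*
$$c\le0\text{ on }\operatorname{supp}b,\qquad-c\cdot b\le(1-\mu/2)\Gamma(c).\tag{9}$$
- **(S4)** *In the forward case, $W(0)<z\cdot\alpha$. In the reverse case, $W(a)>z\cdot(\alpha+a)$ for all $a$.*

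Taking $k=1_S$ in (8) shows that
$$I\subseteq S\in\Delta\quad\Longrightarrow\quad S\cap\operatorname{supp}b=\emptyset.\tag{10}$$

### B. The Source

Choose $0<\eta<\mu^2\delta/4$, with $W(0)+\eta<z\cdot\alpha$ in the forward case. For $i\in I$ let $\mathcal X_i=\{0,\alpha_i\}$. For $j\in J$ let $\mathcal X_j$ be a finite subset of $[0,W(0)]$ containing $0$, and containing $b_j$ if $I\in\Delta$. Take these grids so fine that
$$W(\lfloor a\rfloor)\le W(a)+\eta\quad\text{on }[0,W(0)]^J,$$
where $\lfloor a\rfloor$ rounds each coordinate down to its grid.

Call $x\in\mathcal X:=\prod_j\mathcal X_j$ *special* if $x_I=\alpha$. Define
$$w(x)=\begin{cases}|x|&\text{if $x$ is not special},\\ \min\{W(x_J)+\eta,\ |x|-|b|\}&\text{if $x$ is special, $I\in\Delta$ and $x\sqsupseteq b$},\\ W(x_J)+\eta&\text{otherwise}.\end{cases}$$
Let $K^+$ be the polytope of all $k\in[0,1]^m$ satisfying
$$k\cdot x\le W(x_J)+\eta/2\quad\text{for special }x,\tag{11}$$
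$$k\cdot b\le(1-\mu/2)(|\alpha|-k\cdot\alpha)\quad\text{if }I\in\Delta,\tag{12}$$
$$\rho k_j\le\sum_{i\in T\setminus\{j\}}(1-k_i)\quad\text{for }j\in T\notin\Delta.\tag{13}$$
By Lemmas 6 and 7, $K\subseteq K^+$.

**Lemma 8.** *For $k\in K^+$ and $x\in\mathcal X$ we have $k\cdot x\le w(x)$. Equality requires one of the following:*

- *$x$ is not special, and $k=1$ on $\operatorname{supp}x$;*
- *$I\in\Delta$ and $x=y+b$, where $y$ is special, $k=1$ on $\operatorname{supp}y$, and $k=0$ on $\operatorname{supp}b$.*

*Proof.* The nonspecial case is clear, and (11) is strictly stronger than $k\cdot x\le W(x_J)+\eta$. In the remaining case write $x=y+b$, so that $w(x)=|y|$. Since $|\alpha|-k\cdot\alpha\le|y|-k\cdot y$, (12) gives
$$|y|-k\cdot x\ge\tfrac\mu2(|y|-k\cdot y)\ge0.$$
Equality forces $k=1$ on $\operatorname{supp}y$, and then $k\cdot b=0$. ∎

For $y\in\mathcal X$ with $\operatorname{supp}y\in\Delta$, put $\hat y=y+b$ if $y$ is special, and $\hat y=y$ otherwise. The map $y\mapsto\hat y$ is injective. By (10), $\hat y\in\mathcal X$ and $\hat y\sqsupseteq y$. Lemma 8 with $k=1_{\operatorname{supp}y}$ gives
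$$w(\hat y)=|y|,\qquad w(x)>|y|\quad\text{for every other }x\sqsupseteq y.\tag{14}$$

We enforce independence by a small correction of the masses, a device familiar from the theory of limited independence [17]. If $x$ is not of the form $\hat y$, put $Q_N(x)=e^{-Nw(x)}$. Define the other masses, in order of decreasing $w$, by
$$Q_N(\hat y)=e^{-N|y|}-\sum_{x\sqsupseteq y,\ x\ne\hat y}Q_N(x).$$
By (14), the recursion is well defined, and induction gives
$$Q_N(x)=(1+o(1))e^{-Nw(x)}\quad\text{for all }x\in\mathcal X.\tag{15}$$
The equation for $y=0$ shows that $Q_N$ is a fully supported probability measure for large $N$. The other equations say that $\mathbb P[X\sqsupseteq y]=e^{-N|y|}$ whenever $\operatorname{supp}y\in\Delta$. Thus $\mathbb P[X_j=\xi]=e^{-N\xi}$ for $\xi>0$, and the $X_i$, $i\in S$, are independent for every $S\in\Delta$. In particular, $Q_N(0)\to1$.

We next check that the inequalities near $z$ fail. Put $g_i=e^{N\alpha_i}\mathbf 1\{X_i=\alpha_i\}$ for $i\in I$.

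- In the forward case, the densities $(1+g_i)/2$ give a value of $Z$ at $z'\in[0,1]^m$ of at least $2^{-m}Q_N(\alpha)e^{Nz'\cdot\alpha}$. This tends to infinity uniformly for $z'$ near $z$.
- In the reverse case, $w(x)>z\cdot x$ for every special $x$. This follows from (S4), using for $x\sqsupseteq b$ that $z\cdot x\le z\cdot(\alpha+b)<W(b)\le|\alpha|\le|x|-|b|$. For $j\in J$ take $g_j(\xi)=1/(|\mathcal X_j|\,\mathbb P[X_j=\xi])$. Then
$$Z(z';g)\le C\sum_{x\text{ special}}e^{-N(w(x)-z'\cdot x)}\to0$$
uniformly for $z'\in\mathbb D^m$ near $z$. Since $z'_I\ge1$, the $g_i$ can be approximated by densities.

This provides the neighborhood $U$.

### C. The Forward Inequalities

For $c\in\mathbb R^m$ put $S=\{j:c_j=1\}$ and $A=\{j:c_j\notin\{0,1\}\}$. Call $c$ *compatible* if $S\in\Delta$ and $S\cup\{j\}\in\Delta$ for all $j\in A$. For such $c$, the quantity $Z(c;g)$ is a weighted average over $s$ of
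$$\mathbb E\Big[\prod_{j\in A}g_j(X_j)^{c_j}\,\Big|\,X_S=s\Big],$$
and the conditioning does not change the law of any single $X_j$, $j\in A$. So it suffices to apply Lemma 5 to each conditional law of $X_A$. By (15), its rate function is
$$\omega(x_A)=\min\{w(x')-|s|:x'_S=s,\ x'_A=x_A\}.$$
Hypothesis (3) is Lemma 8 for $k=1_S+\frac12(e_i+e_j)\in K$. The inequality is strict because equality in Lemma 8 forces $k$ to take only the values $0$ and $1$ on $\operatorname{supp}x$.

By (13), every vertex of $K^+$ is compatible, and by Lemma 8 it satisfies the hypothesis of Lemma 5(a). There are finitely many vertices and $\mathcal F(Q_N)$ is convex. Hence
$$K\subseteq K^+\subseteq\mathcal F(Q_N)\quad\text{for all large }N.\tag{16}$$

### D. Reverse Inequalities with Fixed Exponents

**Lemma 9.** *A compatible $c\in\mathbb D^m$ belongs to $\mathcal R(Q_N)$ for all large $N$ if one of the following holds:*

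- **(G0)** *$c_i\le0$ for some $i\in I$, or $c_I=1$.*
- **(G1)** *$c_I\ge1$, $I\in\Delta$, $c\le0$ on $\operatorname{supp}b$, and $-c\cdot b<\Gamma(c)$.*
- **(G2)** *$c_I\ge1$, and $W(a)+\mu\delta/2\le c\cdot(\alpha+a)$ for some $a\in[0,W(0)]^J$ vanishing wherever $c_j\ge1$.*

*Proof.* Let $y\in\mathcal X$ be supported on $S\cup A^+$, with $y_{A^+}\ne0$. To apply Lemma 5(b) conditionally on $X_S=y_S$, it suffices to verify the following.

- **(B1)** Some $x$ agreeing with $y$ on $S\cup A^+$ has $w(x)<c\cdot x$.
- **(B2)** If $y_i$ is the only nonzero coordinate of $y_{A^+}$ and $0<t<y_i$, then some $x$ agreeing with $y$ on $S\cup\{i\}$ has $x_j<t$ on $A^+\setminus\{i\}$ and
$$w(x)-|y|<(c_i-1)(y_i-t)+\sum_{j\in A\setminus\{i\}}c_j(x_j-t)_+.\tag{17}$$

If $y$ is not special, $x=y$ works for both. If $y$ is special and $c_I=1$, then $I\in\Delta$, and (10) shows that $\operatorname{supp}b$ misses $S\cup A$. So $x=y+b$, which has $w(x)\le|y|$, works for both.

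It remains to treat $y=\alpha+u$, with $u=y_J$, when $\Gamma(c)>0$ and (G1) or (G2) holds.

*Verification of (B1).* Under (G1), take $x=y+b$. Then
$$w(x)\le|y|<|y|+\Gamma(c)+c\cdot b\le c\cdot x.$$
Under (G2), take $x=y+\lfloor a\rfloor$. By (S1),
$$w(x)\le W(a)+|u|+2\eta<c\cdot(\alpha+a)+|u|\le c\cdot x.$$

*Verification of (B2).* Here $I\setminus S=\{i\}$, so $y_i=\alpha_i$ and $I\subseteq S\cup\{i\}\in\Delta$. Thus $b$ is defined, and $b_S=0$ by (10). Applying (8) to $1_{S\cup\{j\}}$ gives
$$b_j\le(1-\mu)\alpha_i\quad\text{for }j\in A\setminus\{i\}.\tag{18}$$
Put $\lambda=1-t/\alpha_i\in(0,1)$. The first term on the right of (17) equals $\lambda\Gamma(c)$.

- Under (G1), take $x=y+b$. By (18), $(b_j-t)_+\le\lambda b_j$. So the right side of (17) is at least $\lambda(\Gamma(c)+c\cdot b)>0$, and the left side is at most $0$.
- Under (G2) with $\lambda<\mu$, again take $x=y+b$. By (18), $x_j<t$ on $A\setminus\{i\}$, and (17) is immediate.
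- Under (G2) with $\lambda\ge\mu$, take $x=y+\lfloor\lambda a+(1-\lambda)b\rfloor$. By (18), $x_j<t+\lambda a_j$ on $A\setminus\{i\}$. Hence $x_j<t$ on $A^+\setminus\{i\}$, and the right side of (17) is at least $\lambda(\Gamma(c)+c\cdot a)$. By (S1), convexity of $W$ and $W(b)\le|\alpha|$,
$$w(x)-|y|\le\lambda(W(a)-|\alpha|)+2\eta\le\lambda(\Gamma(c)+c\cdot a)-\mu^2\delta/2+2\eta.$$
The choice of $\eta$ now gives (17). ∎

### E. Uniformity in the Exponents

It remains to find one threshold for $N$ that serves all of $R$. The difficulty lies near exponents with coordinates equal to $1$. There we extrapolate from $K^+$, which is the reason for enlarging $K$.

Suppose that $c^n\in R\setminus\mathcal R(Q_{N_n})$ with $N_n\to\infty$. Pass to a subsequence with $c^n\to c\in[-\infty,\infty]^m$. In this subsection put
$$S=\{j:c_j=1\},\qquad A=\{j\notin S:S\cup\{j\}\in\Delta\},\qquad B=[m]\setminus(S\cup A).$$
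Lemma 6 shows that $S\in\Delta$ and $c_B=0$.

*Step 1: a fixed reverse inequality.* For small $\zeta>0$ define $c'$ by $c'_S=1$, $c'_B=0$ and, for $j\in A$,
$$c'_j=c_j-\zeta\ \text{ if $c_j$ is finite},\qquad c'_j=1/\zeta\ \text{ if }c_j=\pm\infty.$$
Then $c'\in\mathbb D^m$ is compatible, and
$$\lim_n1/c^n_j<1/c'_j\quad\text{for }j\in A.\tag{19}$$
We claim that Lemma 9 applies to $c'$ when $\zeta$ is small. If $c_i\in(-\infty,0]$ for some $i\in I$, then (G0) holds. Otherwise, if $c_i$ is infinite for some $i\in I$, then (G2) holds with $a=0$. In the remaining case $c^n\in R_I$ for large $n$, and $\Gamma(c^n)\to\Gamma(c)<\infty$.

- If $\Gamma(c)=0$, then (G0) holds.
- If $0<\Gamma(c)<\delta$, then $I\in\Delta$ and (9) holds for $c^n$. Hence $c$ is finite on $\operatorname{supp}b$ and satisfies (9), which gives (G1) for $c'$.
- If $\Gamma(c)\ge\delta$, take $a^n$ from (S2), and assume $a^n\to a$. Since $-c^n\cdot a^n\le c^n\cdot\alpha$ is bounded, $a_j=0$ unless $c_j\in(-\infty,0]$. Dropping the nonpositive terms of the other coordinates in $J$ and passing to the limit gives $W(a)+\mu\delta\le c\cdot(\alpha+a)$, where $\pm\infty\cdot0=0$. This gives (G2) for $c'$.

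Fix such a $\zeta$. Then $c'\in\mathcal R(Q_{N_n})$ for large $n$.

*Step 2: a forward inequality.* Put $v^n=c^n_{S\cup B}-1_S$. Then $v^n\to0$, and $1_S+v^n\in R$ by (L1). For large $n$ we have $v^n_S\ge0$ and $v^n_B\le0$. For $\tau\in(0,\frac12]$ define
$$t_n=|v^n|/\tau,\qquad k^n=1_S-v^n/t_n,$$
with $k^n=1_S$ if $v^n=0$. Then $k^n\in[0,1]^m$ and $|k^n-1_S|\le\tau$. We claim that $k^n\in K^+$ for a small fixed $\tau$ and all large $n$.

- (11) holds because it is strict at $1_S$.
- If $I\not\subseteq S$, then (12) is strict at $1_S$, by (8). If $I\subseteq S$, then (12) is (9) for $1_S+v^n$, divided by $t_n$.
- If $T\setminus\{j\}\not\subseteq S$, the right side of (13) is at least $\frac12$. Otherwise $j\in B$, and (13) is Lemma 6 for $c^n$, divided by $t_n$.

*Step 3: extrapolation.* The regions of $Q_{N_n}$ are admissible by Section III-A. By (16) and (L3),
$$c'+t_n(c'-k^n)\in\mathcal R(Q_{N_n}).$$
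This vector equals $c^n$ on $S\cup B$ and $(1+t_n)c'$ on $A$. Since $t_n\to0$, (19) and (L1) give $c^n\in\mathcal R(Q_{N_n})$ for large $n$, a contradiction. This proves Theorem 3, and with it Theorem 2. ∎

## VI. Consequences of the Characterization

### A. All Implications Between Hypercontractive Inequalities

Admissibility is preserved by intersections. So any $K_0\subseteq[0,1]^m$ and $R_0\subseteq\mathbb D^m$ are contained in a smallest admissible pair $(K,R)$.

**Corollary 10.** *Consider the sources with $K_0\subseteq\mathcal F(Q)$ and $R_0\subseteq\mathcal R(Q)$. The intersection of their forward regions is $K$, and the intersection of their reverse regions is $R$. The same is true if only fully supported sources on finite alphabets are considered.*

*Proof.* The regions of each such source form an admissible pair, so they contain $(K,R)$. Theorem 3 excludes every other point. ∎

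### B. A Converse of the Riesz-Thorin Theorem

Apart from the obvious conditions, a forward region obeys only one restriction: if it is tangent at a vertex to an upward edge of the cube, then it contains that edge.

**Corollary 11.** *A set $K\subseteq[0,1]^m$ is the forward region of some source if and only if it is closed, convex and down-closed, contains $e_1,\dots,e_m$, and satisfies*
$$1_S\in K,\quad j\notin S,\quad e_j\in\mathcal T(K,1_S)\quad\Longrightarrow\quad1_S+e_j\in K.\tag{20}$$
*In that case, the smallest reverse region of a source with forward region $K$ is*
$$R_K=\bigcup_{S:\,1_S\in K}\big(1_S-\mathcal T(K,1_S)\big).$$

*Proof.* If $(K,R)$ is admissible, then $R\supseteq R_K$ by (L3) and closedness, and (20) follows from (L5).

Conversely, we check that $(K,R_K)$ is admissible. The set $\mathcal T_S=\mathcal T(K,1_S)$ is the closed convex cone generated by $K-1_S$. The sets $1_S-\mathcal T_S$ lie in distinct components of $\mathbb D^m$. This gives closedness, (L2) and (L4), while (20) gives (L5). For (L3), if $c=1_S-v$, then
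$$c+t(c-k)=1_S-\big((1+t)v+t(k-1_S)\big).$$
For (L1), change one coordinate at a time, using three consequences of down-closedness:

- $-e_i\in\mathcal T_S$ for $i\in S$;
- $\mathcal T_S$ is stable under shrinking a coordinate outside $S$;
- for $i\in S$, setting the $i$-th coordinate to zero maps $\mathcal T_S$ into $\mathcal T_{S\setminus\{i\}}$, which contains $e_i$. ∎

### C. Independence Structures and Reverse Regions

**Corollary 12.** *Let $\Delta$ be a family of subsets of $[m]$ that is closed under taking subsets and contains the singletons. Some source on countable alphabets has $\Delta$ as its family of independent subfamilies, and has forward region exactly $\operatorname{conv}\{1_S:S\in\Delta\}$. Each point of the cube outside this hull is excluded by a finite-alphabet source in which all members of $\Delta$ are independent.*

*Proof.* The hull is a down-closed polytope. If $e_j$ is tangent to it at $1_S$, then it contains $1_S+\epsilon e_j$ for some $\epsilon\in(0,1)$. That point can only be a combination of the vertices $1_S$ and $1_S+e_j$, so (20) holds. Apply Corollary 11 and Theorems 2 and 3. ∎

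Thus the inner bound of [14, Theorem 3] is tight for hypercontractivity, for every hypergraph.

**Corollary 13.** *A set $R\subseteq\mathbb D^m$ is the reverse region of some source if and only if $(\operatorname{conv}(R\cap\{0,1\}^m),R)$ is admissible.*

*Proof.* In an admissible pair, replacing $K$ by the convex hull of its $0$–$1$ points preserves admissibility. ∎

So reverse inequalities imply no forward inequality except through the independence that they force.

### D. Two Random Variables

**Corollary 14.** *The regions of dependent pairs $(X_1,X_2)$, on unrestricted alphabets, are exactly the pairs $(K,R)$ with*
$$R=(-\infty,0]^2\cup\{(1+u,-y):y\ge0,\ u\ge\beta_1(y)\}\cup\{(-y,1+u):y\ge0,\ u\ge\beta_2(y)\}\cup R_+,$$
*where:*

1. *each $\beta_i$ is nondecreasing, $\beta_i(0)=0$, and $\beta_i(y)/y$ is nonincreasing, with limit $s_i\in(0,1]$ as $y\downarrow0$;*
2. *$K$ is closed, convex and down-closed, contains $e_1$ and $e_2$, and satisfies $k_1+s_1k_2\le1$ and $k_2+s_2k_1\le1$ at all its points;*
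3. *$R_+$ is a closed, convex, up-closed and possibly empty subset of $\{c:c_i\ge1+\sup\beta_i,\ i=1,2\}$.*

*Proof.* Given an admissible pair with $(1,1)\notin K$, let $\beta_1(y)$ be the least $u\ge0$ with $(1+u,-y)\in R$. Define $\beta_2$ symmetrically. Extrapolation from $k=e_1$ shows that $\beta_1(y)/y$ is nonincreasing. Extrapolation of $c=e_1$ from $k\in K$ gives $\beta_1(tk_2)\le t(1-k_1)$, which yields $s_1\le1$ and the first inequality in 2). By (L5), $s_1>0$. The rest follows from (L1), (L2) and symmetry.

Conversely, 1) implies that $\beta_i$ is continuous and subadditive. Closedness, (L1), (L2) and (L5) are then immediate. For (L3), use
$$\beta_1((1+t)y+tk_2)\le(1+t)\beta_1(y)+ts_1k_2\le(1+t)\beta_1(y)+t(1-k_1).$$
For (L4), the tangent cone at $e_1$ is $\{(u,-y):y\ge0,\ u\ge s_1y\}$, which is convex, and $\beta_1(y)\le s_1y$. ∎

*Remark 2.* The $s_i$ are the strong data processing constants, as was known for finite alphabets [5], [10]. Indeed, by the proof of (L4), the direction $(u,-y)$ is tangent at $e_1$ exactly when
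$$u\,\mathbb E[g_1\log g_1]\ge y\,\mathbb E[g_1(X_1)\log g_2(X_2)]$$
for all densities. Maximizing over $g_2$ turns the right side into $y$ times the relative entropy at the output.

Taking $\beta_i(y)=\min\{y,\epsilon\}$ and $R_+=[1+\epsilon,\infty)^2$ gives a pair that satisfies (2) with $p_1=p_2=1/(1+\epsilon)$, nearly as an independent pair does. Yet it satisfies no nontrivial strong data processing inequality in either direction.

## VII. Discussion

Theorem 2 concerns the forward-reverse Brascamp-Lieb inequalities of [1] in which the maps are coordinate projections, the reference measures are a source and its marginals, and the constant is one. In this class, the only constraints that link the forward and reverse regions are extrapolation and independence.

Finite alphabets suffice to refute every invalid implication, by Corollary 10, but we have not characterized the regions that are attained exactly on finite alphabets. Nor have we characterized the best constant, as a function of the exponents, outside the regions. Additional structure can impose further relations; for Markov semigroups, several are proved in [11].

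## Appendix: Proof of Lemma 7

If $I\notin\Delta$, then Lemma 6 with $T=I$ gives $\Gamma\ge\rho\min_i\alpha_i$ on $R_I$. This proves the first part of (S3) for any positive $\alpha$.

In the forward case $J=\emptyset$, and $I\notin\Delta$ because $K$ is not the cube. Since $K$ is compact, convex and down-closed, there is a strictly positive $\alpha$ with
$$W(0):=\max_{k\in K}k\cdot\alpha<z\cdot\alpha.$$
As $W(0)\le|\alpha|$, all the assertions hold with $\mu=\frac12$.

Consider the reverse case. The slice $\mathcal C=\{u\in[1,\infty)^I:u+z_J\in R\}$ is closed, convex and up-closed, and it does not contain $z_I$. Separate it from $z_I$, and perturb the separating vector to make it strictly positive. This gives $\alpha\in(0,\infty)^I$ and finite $\gamma,\gamma'$ with
$$|\alpha|\le z\cdot\alpha<\gamma<\gamma'\le\inf_{u\in\mathcal C}u\cdot\alpha,\tag{21}$$
where the infimum is $+\infty$ if $\mathcal C$ is empty. Put
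$$\mu=\frac{\gamma'-\gamma}{\gamma'-|\alpha|},\qquad W(a)=\max\Big\{\max_{k\in K}k\cdot(\alpha+a),\ \gamma+z\cdot a\Big\}.$$
Then $W(0)=\gamma$, and (S1) and (S4) are immediate.

*Proof of (S2).* Let $c\in R_I$ and $J^-=\{j\in J:c_j\le0\}$. Let $V$ be the infimum of $W(a)-c\cdot(\alpha+a)$ over $a\in[0,\infty)^{J^-}$. Since $W(a)\ge\max_ja_j$ and $c\cdot a\le0$, it is attained at some $a\in[0,\gamma]^{J^-}$.

The function $W$ is the maximum of the compact convex family of affine functions
$$a\mapsto\theta\,k\cdot(\alpha+a)+(1-\theta)(\gamma+z\cdot a),\qquad\theta\in[0,1],\ k\in K.$$
By the minimax theorem [18], infimum and supremum commute for a bi-affine function on two convex subsets of Euclidean spaces, one of which is compact. Hence there are $\theta$ and $k$ such that
$$\theta k_j+(1-\theta)z_j\ge c_j\quad(j\in J^-),\qquad V=\theta\,k\cdot\alpha+(1-\theta)\gamma-c\cdot\alpha.$$
We claim that
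$$V\le(1-\theta)(\gamma-|\alpha|)-\Gamma(c),\qquad V\le-(1-\theta)(\gamma'-\gamma).\tag{22}$$
The first bound follows from $k\cdot\alpha\le|\alpha|$, and it implies the second when $\theta=1$. If $\theta<1$, then $\tilde c=(c-\theta k)/(1-\theta)$ lies in $R_I$ by (L3). It satisfies $\tilde c_j\le z_j\le0$ on $J^-$ and $\tilde c_j\ge1$ on $J\setminus J^-$. By (L1), $\tilde c_I\in\mathcal C$. Since $V=(1-\theta)(\gamma-\tilde c\cdot\alpha)$, the second bound follows from (21).

Averaging the bounds in (22) with weights $\mu$ and $1-\mu$ gives $V\le-\mu\Gamma(c)$, as required.

*Proof of (S3) when $I\in\Delta$.* By (L4), $\mathcal T=\mathcal T(R,1_I)$ is a convex cone and $1_I+\mathcal T\subseteq R$. By (L3), $1_I-k\in\mathcal T$ for all $k\in K$. For $y\in[0,\infty)^J$ define
$$\sigma(y)=\inf\{\alpha\cdot v:v\in\mathcal T,\ v_J=-y\}.$$
This function is nonnegative and sublinear. It is finite because $1_I-e_j\in\mathcal T$, and nondecreasing by (L1). By (21), $\sigma(-z_J)\ge\gamma'-|\alpha|$.

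Apply the Hahn-Banach theorem to the sublinear function $y\mapsto\sigma(y_+)$ on $\mathbb R^J$. We obtain $b'\ge0$ with $b'\cdot y\le\sigma(y)$ for all $y\ge0$, and with equality at $y=-z_J$. Put $b=(1-\mu)b'$. Then
$$-v\cdot b\le(1-\mu)\,\alpha\cdot v\quad\text{for all }v\in\mathcal T.\tag{23}$$
Taking $v=1_I-k$ gives (8). Moreover,
$$\gamma+z\cdot b\le\gamma-(1-\mu)(\gamma'-|\alpha|)=|\alpha|.$$
Together with (8), this yields $\max_jb_j\le W(b)\le|\alpha|<W(0)$.

Finally, suppose that (9) fails along a sequence $c^n\in R_I$ with $\Gamma(c^n)\to0$. By (10) and Lemma 6, $c^n_j\to0$ for $j\in\operatorname{supp}b$. These coordinates are therefore eventually nonpositive, and we must have $-c^n\cdot b>(1-\mu/2)\Gamma(c^n)$.

Let $v^n$ be the restriction of $c^n-1_I$ to $I\cup\operatorname{supp}b$. Then $v^n\ne0$, $v^n\to0$ and $1_I+v^n\in R$. A limit point $v$ of $v^n/|v^n|$ lies in $\mathcal T$ and satisfies $-v\cdot b\ge(1-\mu/2)\,\alpha\cdot v$. Since $v_I\ge0$ and $v_J\le0$, comparison with (23) forces $\alpha\cdot v=v\cdot b=0$. Hence $v=0$, contradicting $|v|=1$. ∎

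## References

[1] J. Liu, T. A. Courtade, P. Cuff and S. Verdú, "Information-theoretic perspectives on Brascamp-Lieb inequality and its reverse," arXiv:1702.06260, 2017.

[2] W.-K. Chen, N. Dafnis and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Adv. Math.*, vol. 280, 2015.

[3] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, 1973.

[4] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[5] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

[6] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp-Lieb type inequalities," *Geom. Funct. Anal.*, vol. 19, 2009.

[7] C. Nair, "Equivalent formulations of hypercontractivity using information measures," *Int. Zurich Seminar*, 2014.

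[8] S. Kamath, "Reverse hypercontractivity using information measures," *Allerton Conference*, 2015.

[9] S. Beigi and C. Nair, "Equivalent characterization of reverse Brascamp-Lieb-type inequalities using information measures," *IEEE ISIT*, 2016.

[10] S. Kamath and V. Anantharam, "On non-interactive simulation of joint distributions," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[11] E. Mossel, K. Oleszkiewicz and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, vol. 23, 2013.

[12] S. Beigi and A. Gohari, "On the duality of additivity and tensorization," arXiv:1502.00827, 2015.

[13] J. Salez, "Hyper-contractivity and entropy decay in discrete time," arXiv:2602.17305, 2026.

[14] C. Wang and A. Gohari, "Ribbons from independence structure: Hypercontractivity, Φ-mutual information, and matrix Φ-entropy," arXiv:2601.18516, 2026.

[15] S. D. Riemenschneider, "The L-characteristics of linear operators on $L^{1/\alpha}([0,1])$," *J. Funct. Anal.*, vol. 8, 1971.

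[16] O. S. Rothaus, "Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities," *J. Funct. Anal.*, vol. 64, 1985.

[17] N. Alon, O. Goldreich and Y. Mansour, "Almost $k$-wise independence versus $k$-wise independence," *Inform. Process. Lett.*, vol. 88, 2003.

[18] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.
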